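# A PROBLEM OF CALCULUS OF VARIATIONS WHOSE MINIMIZERS LIE ON COUNTABLY MANY CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janković proved that, for a continuously differentiable integrand $L$, every smooth weak minimizer in the simplest problem of the calculus of variations satisfies the Euler equation and the equation $(d/dt)(L_{\dot x}\dot x-L)=-L_t$. We determine how far these conditions can be from sufficient. For each $0<\alpha<1/2$ we construct $V(t,x)$ of class $C^{1,\alpha}$ such that, for $L=\dot x^2/2+V$, all weak minimizers on all subintervals of $[0,1]$ lie on countably many curves, apart from their end points. The two equations have a solution with any prescribed position and velocity at a given time, but only countably many of these data belong to solutions that minimize near that time. For a typical $V$ in the unit ball of the $C^{1,\alpha}$ closure of the smooth functions, the Cauchy problem is uniquely solvable and these data form a set of Hausdorff dimension zero.

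*AMS Subject Classification (2020):* Primary 49K05; Secondary 37J51.
*Key Words:* Euler equation, weak minimum, confluence of minimizers.

## 1. Introduction

We first describe the problem and state the main theorem, and then compare it with earlier results.

Fix $0<\alpha<1/2$. For $V\in C^1(R^2)$ put

$$\|V\|=\sup|V|+\sup|\nabla V|+\sup_{z\ne z'}\frac{|\nabla V(z)-\nabla V(z')|}{|z-z'|^\alpha}.$$

We call $V$ a *potential* if $\|V\|\le1$. For $[t_0,t_1]\subset[0,1]$ consider the problem

$$J_V(x)=\int_{t_0}^{t_1}\Big(\frac{\dot x^2}{2}+V(t,x)\Big)dt\to\inf;\qquad x(t_0)=x_0,\quad x(t_1)=x_1 .$$

A function $x\in C^1[t_0,t_1]$ is a *weak minimizer* if it minimizes $J_V$ among the functions with the same end values in some $C^1$ neighbourhood of $x$. By the theorem in Section 3 of [**7**], it satisfies

$$\ddot x=V_x(t,x),\qquad \frac d{dt}\Big(\frac{\dot x^2}{2}-V(t,x)\Big)=-V_t(t,x).\tag{1}$$

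Solutions of the first equation are called *extremals*. They all satisfy the second equation, as well as the strengthened conditions of Legendre and Weierstrass. By Peano's theorem there is an extremal with any prescribed position and velocity at any time.

A *$V$-minimizer* is an absolute minimizer of $J_V$ among the absolutely continuous functions with its end values. It exists for all end values, and it is an extremal of class $C^2$.

For $0<t<1$ let $M_t(V)$ be the set of all pairs $(x(t),\dot x(t))$, where $x$ is a weak minimizer on an interval containing $t$ in its interior. If $V_x$ is Lipschitz, every extremal minimizes on short intervals, so $M_t(V)=R^2$. The situation under the hypothesis of [**7**] can be entirely different.

**Theorem 1.** *Let $0<\alpha<1/2$ and $\varepsilon>0$, and let $V_0$ be a $C^\infty$ function with $\|V_0\|<1$. There are a potential $V$ with $\|V-V_0\|<\varepsilon$ and sets $\Sigma_1\subset\Sigma_2\subset\cdots$, each the union of the graphs of finitely many $V$-minimizers, with the following properties.*

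(a) *If $x$ is a $V$-minimizer on $[t-3/k,\,t+3/k]\subset[0,1]$ with $|x|,|\dot x|\le k$, then $(t,x(t))\in\Sigma_k$.*

(b) *If $x$ is a weak minimizer on $[t_0,t_1]\subset[0,1]$, then its graph over any compact subinterval of $(t_0,t_1)$ lies in some $\Sigma_k$.*

(c) *The set $M_t(V)$ is countable for every $t\in(0,1)$.*

*Remark.* End points must be excluded, because minimizers start from every point. Also, "countable" cannot be improved, because $M_t(V)$ is dense in $R^2$ for every potential. Indeed, a $V$-minimizer joining the points $(t\pm s,\xi\pm sv)$ has $|\ddot x|\le1$, so its position and velocity at time $t$ tend to $(\xi,v)$ as $s\to0$.

It follows that a closed condition on $(t,x,\dot x,\ddot x)$ which holds along all weak minimizers holds along all extremals. Thus no such condition can strengthen (1). Yet, by Theorem 1, the set that it would have to single out can be as small as a dense set can be.

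The closest earlier result known to us is due to Hartman and Wintner [**6**]; see also [**14**, Example 2.1]. For each exponent less than one, they found a metric with Hölder continuous first derivatives and a geodesic which minimizes on no subarc. Their metric is smooth off that geodesic, so the failure is confined to one curve. In Theorem 1 it is minimality that is confined to countably many curves. Confluence of shortest paths is familiar for random fractal metrics such as the Brownian map [**8**], [**11**]. We know of no previous example of total confluence for a continuously differentiable, uniformly convex integrand.

The proof uses several known ideas.

- Champagnat and Jabin [**3**, Section 3] studied a rapidly oscillating potential in a uniform force field, and met the exponent $1/2$ there. We use such potentials in accelerated frames to imitate the anti-integrable limit of Aubry and Abramovici [**1**].
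- Hyperbolicity and the crossing lemma for minimizers [**2**] force small dimension in the work of MacKay [**9**] and Fathi [**4**].
- Protecting a minimizer by a nonnegative potential that vanishes on it is a standard device; compare [**10**] and [**5**].

We make no assertion for $1/2\le\alpha<1$, or for potentials independent of $t$.

## 2. Proof of the theorem

Lemma 1 confines the middle parts of minimizers to polynomially many tubes of exponentially small width. Lemma 2 shows that a valley with profile $|y|^{1+\alpha}$ makes nearby minimizers fall exactly onto its floor. Lemma 3 combines the two effects in a form that survives the later steps of the construction.

Time intervals are compact subintervals of $[0,1]$. We write $U[x]$ for the function $t\mapsto U(t,x(t))$. If $a$ is an extremal of a potential $V$ on $[s,t]$ and $y$ is Lipschitz, integration by parts gives

$$J_V(a+y)-J_V(a)=\dot ay\Big|_s^t+\int_s^t\Big(\frac{\dot y^2}2+V[a+y]-V[a]-V_x[a]y\Big).\tag{2}$$

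Here $|V[a+y]-V[a]-V_x[a]y|\le|y|^{1+\alpha}$.

Let $x$ and $z$ be extremals of two potentials, with the same end values on an interval $T$ of length $|T|\le1/2$. Since their accelerations are bounded by $1$,

$$|\dot z-\dot x|\le2|T|,\qquad |z-x|\le|T|.\tag{3}$$

In particular, *a weak minimizer is a $V$-minimizer on all sufficiently short subintervals*. Indeed, replace it on such a subinterval by a $V$-minimizer and round the corners. By (3), the result lies in the given $C^1$ neighbourhood.

Finally, if $x$ is a $\tilde V$-minimizer and $z$ is a $V$-minimizer on $T$ with the same end values, adding the two minimality inequalities gives

$$\int_T(\tilde V-V)[x]\le\int_T(\tilde V-V)[z].\tag{4}$$

Put $q=4/(1-2\alpha)$.

**Lemma 1.** *Let $\|V\|<1$, let $V$ be $C^\infty$ on an open set $\Omega$, let $F\subset\Omega$ be compact, and let $R\ge1$. There are nonnegative functions $W_\tau\in C_c^\infty(\Omega)$, with $\|W_\tau\|\to0$ as $\tau\to0$, having the following property.*

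*Given an interval $I$, let $\mathcal M$ be the family of $(V+W_\tau)$-minimizers on $I$ with graph in $F$ and $|\dot x|\le R$. There is $c>0$ such that, for all small $\tau$, $\mathcal M$ has a subfamily $\mathcal A$ of at most $\tau^{-2q-3}$ elements, and each $x\in\mathcal M$ satisfies*

$$|x-a|+|\dot x-\dot a|\le e^{-c/\tau}$$

*on the middle half of $I$ for some $a\in\mathcal A$.*

*Proof.* Constants and $o(1)$ terms below are uniform in the curves and in the index $j$. Constants do not depend on $\tau$.

Fix a smooth function $0\le\chi\le1$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Put

$$C_1=2\pi^2\int\chi'^2,\qquad K=10(C_1+1),\qquad h=\tau^q,\qquad g=8R/\tau,$$

$$S_j=[(j-\tfrac12)\tau,(j+\tfrac12)\tau],\qquad \chi_j(t)=\chi(t/\tau-j),\qquad p_j(t)=\tfrac g2(t-j\tau)^2 .$$

Define $B$ by $B\sqrt{2\pi h/g}=Kh^2/\tau$, so that $B=O((h/\tau)^{3/2})$. Let

$$W(t,x)=B\sum_{j\in Z}\chi_j(t)\Big(1-\cos\frac{x-p_j(t)}h\Big).$$

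Choose $0\le\zeta\in C_c^\infty(\Omega)$ equal to $1$ on a compact neighbourhood $F'$ of $F$. Put $W_\tau=\zeta W$ and $\Lambda=\max_{F'}|V_{xx}|$. Since $|\dot p_j|\le4R$ on $S_j$, the derivatives of $W_\tau$ of order $i\le2$ are $O(Bh^{-i})$. Therefore

$$\|W_\tau\|=O(Bh^{-1-\alpha})=O(h^{1/2-\alpha}\tau^{-3/2})=O(\tau^{1/2}).$$

From now on $\tau$ is small, $V+W_\tau$ is a potential, and only those $S_j$ contained in $I$ are considered.

*Step 1. An oscillatory integral.* Let $x\in C^2(S_j)$ satisfy $|\dot x|\le R$ and $|\ddot x|\le1$. The function $\psi=x-p_j$ has $\ddot\psi\le-g/2$. It attains its maximum at a point $t_*=t_*(x)$ with $\dot\psi(t_*)=0$ and $|t_*-j\tau|\le\tau/8$. Put

$$\theta_j(x)=\frac{\psi(t_*)}h-\frac\pi4,\qquad |\eta|_j=\max_{S_j}|\eta|+\Big(\tau\int_{S_j}|\dot\eta|^2\Big)^{1/2}.$$

For every $\eta\in C^1(S_j)$ and every interval $T\subset S_j$ we have

$$\Big|B\int_T\chi_j\eta e^{i\psi/h}dt\Big|\le C\frac{h^2}\tau|\eta|_j,\tag{5}$$

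$$B\int_{S_j}\chi_j\eta e^{i\psi/h}dt=\frac{Kh^2}\tau\Big(e^{i\theta_j(x)}\eta(t_*)+o(1)|\eta|_j\Big).\tag{6}$$

To prove this, substitute $t=t_*+s\sqrt{h/g}$. The phase becomes $\psi(t_*)/h+\phi(s)$, where $\phi(0)=\phi'(0)=0$ and $|\phi''+1|\le1/g$. The supremum and the total variation of $\chi_j\eta$ are at most $C|\eta|_j$.

On an interval contained in $\{|s|\ge A\}$, the function $\phi'$ is monotone and $|\phi'|\ge A/2$. One integration by parts bounds the integral in $s$ over such an interval by $C|\eta|_j/A$. Taking $A=1$ gives (5).

For fixed $A$ we have $A\sqrt{h/g}=o(\tau)$. Hence, uniformly on $|s|\le A$, we have $\chi_j=1$, $\eta=\eta(t_*)+o(1)|\eta|_j$ and $\phi=-s^2/2+o(1)$. Letting $A\to\infty$ and using $\int e^{-is^2/2}ds=\sqrt{2\pi}\,e^{-i\pi/4}$ gives (6).

*Step 2. The code of a minimizer.* Let $x\in\mathcal M$ and $\theta=\theta_j(x)$. Apply (2), for the potential $V+W_\tau$, to the variation $y=uh\chi_j$, where $u$ is a constant with $|u|\le2\pi$. The varied curve stays in $F'$.

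The kinetic term is at most $C_1h^2/\tau$, and the remainder of $V$ is $O(h^2\tau)$. The three terms containing $W$ are evaluated by (6), with $\eta=e^{iu\chi_j}$, $\eta=1$ and $\eta=\chi_j$. Minimality gives

$$0\le C_1+K\big(\cos\theta-\cos(\theta+u)-u\sin\theta\big)+o(1).$$

So the expression in parentheses is at least $-1/10$. The choices $u=\pm2\pi$ give $|\sin\theta|\le1/(20\pi)$. The choice $u=\pi$ then gives $2\cos\theta\ge-3/20$. Hence there is an integer $n_j(x)$ with

$$|\theta_j(x)-2\pi n_j(x)|\le1/10,\qquad |n_j(x)|\le C/h.\tag{7}$$

We call the sequence $(n_j(x))_j$ the *code* of $x$.

*Step 3. The number of codes.* If $x,z\in\mathcal M$ and $n_j(x)>n_j(z)$, then $\max_{S_j}(x-p_j)>\max_{S_j}(z-p_j)$. So $x>z$ at the point $t_*(x)$ of $S_j$.

The difference $x-z$ cannot have the signs $+,-,+$ at three increasing times. Otherwise it has zeros $r_1<r_2$ interior to $I$, and replacing $x$ by $z$ on $[r_1,r_2]$ produces another minimizer. This minimizer is $C^1$, so $\dot x(r_1)=\dot z(r_1)$. Since the potential is smooth near $F$, uniqueness for the Cauchy problem gives $x=z$, a contradiction.

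Consider the set of pairs $(j,n)$ with $|n|\le C/h$. It has $Q=O(\tau^{-q-1})$ elements. Identify a code with the subset $\{(j,n):n\le n_j\}$.

These subsets shatter no triple; that is, they never cut out all eight subsets of a triple. This is clear if two elements of the triple have the same $j$. If their indices are $j_1<j_2<j_3$, then cutting out both the middle element alone and the two outer elements would produce the forbidden signs.

By Sauer's lemma [**13**], a family of subsets of a $Q$-element set which shatters no triple has at most $1+Q+\binom Q2$ members. Thus there are at most $\tau^{-2q-3}$ codes. Let $\mathcal A$ contain one minimizer for each code that occurs.

*Step 4. Minimizers with the same code.* Let $x,z\in\mathcal M$ have the same code. Put $y=z-x$ and $x_s=x+sy$ for $0\le s\le1$. From the definition of $\theta_j$,

$$y(t_*(x))\le h\big(\theta_j(z)-\theta_j(x)\big)\le y(t_*(z)).$$

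By (7), $|y|\le h$ at some point within $\tau/8$ of $j\tau$.

Let $D$ be the union of two adjacent intervals $S_j$. By the mean value theorem, $|\dot y|\le3h/\tau$ somewhere in $D$. Since $|\ddot y|\le2$, we get $y=O(\tau^2)$ on $D$, so the graphs of all $x_s$ over $D$ lie in $F'$. By (5), the integrals of $W_x[x]$ and $W_x[z]$ over subintervals of $D$ are $O(h/\tau)$. The Euler equation now gives

$$\max_D|\dot y|\le Ch/\tau+2\Lambda\tau\big(h+2\tau\max_D|\dot y|\big),$$

and hence $|\dot y|\le Ch/\tau$ on $D$.

With $\psi=x-p_j$ and $t_*=t_*(x)$, the inequality $\ddot\psi\le-g/2$ therefore yields

$$\max_{S_j}(\psi+sy)=\psi(t_*)+sy(t_*)+O(h^2/\tau).$$

Thus $\theta_j(x_s)=(1-s)\theta_j(x)+s\theta_j(z)+o(1)$. By (7),

$$\cos\theta_j(x_s)\ge1/2\qquad(0\le s\le1).\tag{8}$$

We have $\ddot y=by$, where $b=\int_0^1(V+W)_{xx}[x_s]\,ds$. Apply (6) to $x_s$ with $\eta=y^2$, noting that $|y^2|_j\le|y|_j^2$. By (8) and $K\ge2$,

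$$\tau\int_{S_j}W_{xx}[x_s]\,y^2\ge y(t_*(x_s))^2-o(1)|y|_j^2 .$$

Also, $|y|_j^2\le5\big(y(t)^2+\tau\int_{S_j}\dot y^2\big)$ for every $t\in S_j$, and $\tau\int_{S_j}|V_{xx}[x_s]|y^2\le\Lambda\tau^2|y|_j^2$. Let $f_j$ be the value of $\tau y\dot y$ at the time $(j-\frac12)\tau$. Averaging over $s$, we obtain

$$f_{j+1}-f_j=\tau\int_{S_j}(\dot y^2+by^2)\ge\frac16|y|_j^2.\tag{9}$$

On the other hand, (5) with $\eta=y$ bounds the integral of $by$ over any subinterval of $S_j$ by $C|y|_j/\tau$. Since $\tau|\dot y|\le2|y|_j$ somewhere in $S_j$, it follows that

$$\tau\max_{S_j}|\dot y|\le C|y|_j.\tag{10}$$

By (9) and (10), there is $c_1>0$ such that

$$f_{j+1}-f_j\ge c_1(|f_j|+|f_{j+1}|).$$

So a positive $f_j$ grows geometrically as $j$ increases, and a negative $f_j$ grows geometrically in modulus as $j$ decreases. All $f_j$ are bounded by a constant. Hence $|f_j|+|f_{j+1}|\le Ce^{-c_2/\tau}$, with $c_2>0$, whenever $S_j$ meets the middle half of $I$. Now (9) and (10) give the required estimate. $\square$

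**Lemma 2.** *Let $V$ and $V+U$ be potentials, with $U\ge0$. Let $a_1,\dots,a_P$ be $V$-minimizers on $I$, on whose graphs $U$ vanishes. Let $x$ be a $(V+U)$-minimizer on $I$, and put*

$$d(t)=\min_i|x(t)-a_i(t)|,\qquad n=2P+3.$$

*Suppose that, for some $0<\beta\le1$, we have on $I$*

$$U[x]\ge\beta\min(d,1)^{1+\alpha},\qquad d\le m:=\Big(\frac{\beta|I|}{9n^9}\Big)^4 .$$

*Then $d$ vanishes on an interval of length at least $|I|/n$.*

*Proof.* Put $\sigma(\mu)=\mu^{(1-\alpha)/2}$. We begin with an estimate. Let $a$ be one of the $a_i$, and suppose that $|x-a|\le\mu$ at two times $s<t$. Write $\sigma=\sigma(\mu)$, and suppose that $t-s\ge2\sigma$ and $[s-\sigma,t+\sigma]\subset I$. We claim that

$$\int_s^tU[x]\le8\mu^{1+\alpha}\sigma.\tag{11}$$

Since $U\ge0$ vanishes on the graph of $a$, so does $\nabla U$. Thus $a$ is an extremal of both potentials. Consider an affine variation on an interval of length $\sigma$, equal to zero at one end and bounded by $\mu$. For either potential, it contributes to the integral in (2) at most

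$$\frac{\mu^2}{2\sigma}+\mu^{1+\alpha}\sigma\le2\mu^{1+\alpha}\sigma .$$

Put $\Gamma=\dot a\,(x-a)\big|_s^t$. Compare $x$ on $[s,t]$ with the curve that passes to $a$ by such a variation on $[s,s+\sigma]$, follows $a$, and returns on $[t-\sigma,t]$. With all functionals taken over $[s,t]$, this gives

$$J_{V+U}(x)\le J_V(a)+\Gamma+4\mu^{1+\alpha}\sigma .$$

Next compare $a$ on $[s-\sigma,t+\sigma]$ with the curve that passes to $x$ on $[s-\sigma,s]$, follows $x$, and returns on $[t,t+\sigma]$. This gives

$$J_V(a)\le J_V(x)-\Gamma+4\mu^{1+\alpha}\sigma .$$

Adding the two inequalities proves (11).

Call a pair $(T,\mu)$, consisting of an interval $T\subset I$ and a number $0<\mu\le1$, *good* if

$$\sigma(\mu)\le\frac{\beta|T|}{9n^8},\qquad \operatorname{meas}\{t\in T:d(t)>\mu\}<\frac{|T|}n .$$

Put $\lambda=n^{-2/(1-\alpha)}$. Then $\sigma(\lambda\mu)=\sigma(\mu)/n$ and $\lambda^{1+\alpha}\ge n^{-6}$.

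Let $(T,\mu)$ be good. Divide $T$ into $n$ equal parts. In each of the $P+1$ parts with an even number, choose a time at which $d\le\mu$. At two of these times, $s<t$, the same curve $a_i$ is nearest to $x$. The distances of $s$ and $t$ from each other and from the ends of $T$ are at least $|T|/n\ge2\sigma(\mu)$. Thus (11) applies, and

$$\operatorname{meas}\{r\in[s,t]:d(r)>\lambda\mu\}\le\frac{8n^6\sigma(\mu)}\beta<\frac{|T|}{n^2}\le\frac{t-s}n .$$

Since also $\sigma(\lambda\mu)\le\beta(t-s)/(9n^8)$, the pair $([s,t],\lambda\mu)$ is good. Iteration gives nested intervals containing points at which $d$ is arbitrarily small. Hence $d$ has a zero in $T$.

Now divide $I$ into $n$ equal parts. Since $\sigma(m)\le m^{1/4}$, each part forms a good pair with $m$, and so contains a zero of $d$. Using the even parts again, we find that $x$ meets the same curve $a_i$ at two times $s,t$ with $t-s\ge|I|/n$. By (4), $\int_s^tU[x]\le\int_s^tU[a_i]=0$. Therefore $d=0$ on $[s,t]$. $\square$

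We shall build valleys from the regularized distance [**15**, Ch. VI, Theorem 2]. For a nonempty closed set $\Sigma\subset R^2$, this is a function $\Delta\in C^\infty(R^2\setminus\Sigma)$, comparable to $\operatorname{dist}(\cdot,\Sigma)$, whose derivatives of order $i$ are $O(\operatorname{dist}(\cdot,\Sigma)^{1-i})$. The constants do not depend on $\Sigma$.

Compose $\Delta$ with a fixed nondecreasing function, smooth on $(0,\infty)$, equal to $s^{1+\alpha}$ on $(0,1]$ and constant on $[2,\infty)$. Extend the result by zero to $\Sigma$ and multiply it by a small constant. We obtain a function $E_\Sigma$, smooth off $\Sigma$, such that

$$\|E_\Sigma\|\le1,\qquad c_0\min(\operatorname{dist}(\cdot,\Sigma),1)^{1+\alpha}\le E_\Sigma\le\operatorname{dist}(\cdot,\Sigma)^{1+\alpha},\tag{12}$$

with $c_0>0$ independent of $\Sigma$. The Hölder bound follows from the estimates $|\nabla E_\Sigma|\le C\operatorname{dist}^\alpha$ and $|\nabla^2E_\Sigma|\le C\operatorname{dist}^{\alpha-1}$.

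A *network* is a pair $(V,\Sigma)$ satisfying the following conditions:

1. $\|V\|<1$;
2. $\Sigma$ is the union of the graphs of finitely many $V$-minimizers, called its *arcs*, one of which is defined on all of $[0,1]$;
3. $V$ is $C^\infty$ off $\Sigma$.

A potential $\tilde V$ *dominates* the network if $\tilde V\ge V$, with equality on $\Sigma$. The arcs are then $\tilde V$-minimizers as well. A network $(V',\Sigma')$ *extends* $(V,\Sigma)$ if $V'$ dominates $(V,\Sigma)$ and $\Sigma'\supset\Sigma$. A potential which dominates an extension also dominates the original network.

**Lemma 3.** *Let a network $(V,\Sigma)$, an interval $I$, and numbers $R\ge1$, $\varepsilon>0$ be given. There are an extension $(V',\Sigma')$ with $\|V'-V\|<\varepsilon$, a number $\kappa>0$, and a finite set $Z\subset\Sigma'$ with the following property. If $\tilde V$ dominates $(V',\Sigma')$ and $\tilde V-V'\le\kappa$, then every $\tilde V$-minimizer on $I$ with $|x|,|\dot x|\le R$ passes through a point of $Z$.*

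*Proof.* We may assume that $\varepsilon<1-\|V\|$. Shrinking $I$, we may also assume that it contains no end point of the domain of an arc. Let $I_0$ be the middle third of $I$. For $t\in I_0$, let $d(t,\xi)$ be the minimum of $|\xi-a(t)|$ over the arcs $a$ defined on $I$. These arcs are Lipschitz, and the domains of the other arcs miss $I$. So there is $c>0$ such that

$$\operatorname{dist}((t,\xi),\Sigma)\ge c\min(d(t,\xi),1)\qquad(t\in I_0).\tag{13}$$

Put $V_1=V+(\varepsilon/3)E_\Sigma$. Let $\tilde V$ be any potential dominating $(V_1,\Sigma)$. By (12) and (13), Lemma 2 applies on $I_0$ with $U=\tilde V-V$ and with $\beta$ independent of $\tilde V$. Consequently there are $\ell_1,\rho>0$, independent of $\tilde V$, such that every $\tilde V$-minimizer $x$ on $I$ has one of the following properties:

(i) its graph lies in $\Sigma$ over an interval of length $\ell_1$;

(ii) $\operatorname{dist}((t,x(t)),\Sigma)\ge3\rho$ for some $t\in I_0$.

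Divide $I_0$ into finitely many equal intervals $T$ with $|T|\le\min(\rho/(R+1),1/2)$. Fix a smooth function $0\le\omega(t)\le1$, supported in their middle halves and equal to $1$ on their middle quarters. Fix $\gamma>0$ so small that $\gamma\le 1$ and $\|\gamma\omega E\|<\varepsilon/3$ whenever $\|E\|\le1$.

Apply Lemma 1 to $V_1$, with $\Omega=R^2\setminus\Sigma$, the velocity bound $R+1$, and

$$F=\{(t,\xi):t\in I,\ |\xi|\le R+1,\ \operatorname{dist}((t,\xi),\Sigma)\ge\rho\}.$$

For small $\tau$ we get $V_2=V_1+W_\tau$, with $\|W_\tau\|<\varepsilon/3$, and a family $\mathcal A_T$ of $V_2$-minimizers for each $T$. Denote their common approximation error by $\delta=e^{-c'/\tau}$. Let $\Sigma'$ be the union of $\Sigma$ and the graphs of all these minimizers. Put

$$V'=V_2+\gamma\omega E_{\Sigma'},\qquad \kappa=\delta .$$

Then $(V',\Sigma')$ is a network extending $(V_1,\Sigma)$, and $\|V'-V\|<\varepsilon$. Only $\tau$ remains to be chosen. The constants in the rest of the proof do not depend on $\tau$, $\tilde V$ or $x$.

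Let $\tilde V$ and $x$ be as in the statement, and suppose that (ii) holds. Over one of the intervals $T$, the graph of $x$ is at distance at least $2\rho$ from $\Sigma$. Let $z$ be a $V_2$-minimizer on $T$ with the same end values as $x$. By (3), its graph lies in $F$ and $|\dot z|\le R+1$. So $z$ is within $\delta$ of a member of $\mathcal A_T$ on the middle half of $T$. By (4) and (12),

$$\int_T(\tilde V-V_2)[x]\le\int_T(\tilde V-V_2)[z]\le\delta^{1+\alpha}+\kappa\le2\delta.\tag{14}$$

Let $T^*$ be the middle quarter of $T$, and put $d_T(t)=\min_{a\in\mathcal A_T}|x(t)-a(t)|$. For $t\in T^*$, the point $(t,x(t))$ is at distance at least $2\rho$ from $\Sigma$. It is at distance at least $3|T|/8$ from the new arcs belonging to the other intervals. The members of $\mathcal A_T$ are $(R+1)$-Lipschitz. Hence (12) gives a constant $0<\beta\le1$ such that

$$(\tilde V-V_2)[x]\ge\beta\min(d_T,1)^{1+\alpha}\qquad\text{on }T^*.\tag{15}$$

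The function $d_T$ is $(2R+1)$-Lipschitz. Since $\tilde V-V_2\ge0$, it follows from (14) and (15) that

$$\big(\max_{T^*}\min(d_T,1)\big)^{2+\alpha}\le C\delta .$$

Thus $d_T\le C\delta^{1/3}$ on $T^*$ for small $\tau$.

This bound is exponentially small in $1/\tau$, whereas $\mathcal A_T$ has at most $\tau^{-2q-3}$ elements. We can therefore fix $\tau$ so small that Lemma 2 applies on $T^*$, with the potential $V_2$ and $U=\tilde V-V_2$. It shows that the graph of $x$ lies in $\Sigma'$ over an interval of some length $\ell_2>0$ independent of $x$ and $\tilde V$.

In both cases (i) and (ii), the graph of $x$ lies in $\Sigma'$ over an interval of length $\ell=\min(\ell_1,\ell_2)$. Take for $Z$ the finite set of points of $\Sigma'$ whose time coordinate is an integer multiple of $\ell$. $\square$

We can now construct the potential. Start with the network formed by $V_0$ and one $V_0$-minimizer on $[0,1]$. Stage $k=1,2,\dots$ consists of two operations.

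First apply Lemma 3 successively to the intervals $[(i-1)/k,\,i/k]$, $i=1,\dots,k$, with $R=k$. Let $V_k^-$ be the resulting potential, and let $Z_k$ be the union of the $k$ finite sets obtained.

Then, for each pair of points of $Z_k$ with different time coordinates, adjoin one $V_k^-$-minimizer joining them. Denote the enlarged union of arcs by $\Sigma_k$. Pass to the network $(V_k^-+\beta_kE_{\Sigma_k},\,\Sigma_k)$, where $\beta_k>0$.

At every step the change of the potential can be made as small in norm as we wish. Choose the changes so that the sum of their norms is less than $\min(\varepsilon,1-\|V_0\|)$. Require also that, after each application of Lemma 3, the sum of the norms of all later changes is less than the number $\kappa$ given by that application.

The potentials converge in norm to a potential $V$ which dominates every network of the construction. In particular, all arcs are $V$-minimizers, and the conclusion of every application of Lemma 3 holds with $\tilde V=V$.

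Let $x$ be as in (a). Each of the intervals $[t-3/k,\,t-1/k]$ and $[t+1/k,\,t+3/k]$ contains an interval used at stage $k$. So $x$ passes through points of $Z_k$ at times $s<t<s'$. Let $a$ be the adjoined arc joining these points. By (4),

$$\beta_k\int_s^{s'}E_{\Sigma_k}[x]\le\int_s^{s'}(V-V_k^-)[x]\le\int_s^{s'}(V-V_k^-)[a]=0 .$$

Hence the graph of $x$ over $[s,s']$ lies in $\Sigma_k$. This proves (a).

A weak minimizer is a $V$-minimizer on all sufficiently short subintervals, so (b) follows from (a) with $k$ large.

Finally, let $x$ be a weak minimizer near $t$. By (b), one of the finitely many arcs $a$ of some $\Sigma_k$ agrees with $x$ along a sequence $t_i\to t$, $t_i\ne t$. Then $a$ is defined at $t$ and $(x(t),\dot x(t))=(a(t),\dot a(t))$. There are only countably many arcs, and (c) follows. $\square$

## 3. Application to typical potentials

In Theorem 1, minimizers starting from uncountably many points merge, so the Cauchy problem for (1) is not uniquely solvable. We now show that minimizers remain very rare when it is uniquely solvable, and that this is the typical situation.

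Let $X$ be the closure, in the norm $\|\cdot\|$, of the $C^\infty$ functions of finite norm. Its open unit ball $X_1$ is a Baire space. Suppose that $V_i\to V$ in $X_1$, and that $x_i$ are extremals of $V_i$ on a fixed interval, bounded in $C^1$. Then a subsequence converges in $C^1$ to an extremal of $V$. If the $x_i$ are $V_i$-minimizers, the limit is a $V$-minimizer.

Let $I$ be an interval with rational ends, and let $R,m$ be positive integers. Define $G(I,R,m)$ to be the set of $V\in X_1$ for which there are $\delta\in(0,1)$ and functions $a_1,\dots,a_P\in C^2(I)$ such that:

1. $|\dot a_i|\le R$, $|\ddot a_i|\le1$, and $P\delta^{1/m}<1/m$;
2. every $V$-minimizer on $I$ with $|x|,|\dot x|\le R$ satisfies $|x-a_i|+|\dot x-\dot a_i|<\delta$ on the middle half of $I$ for some $i$.

This set is open, by the compactness just described. It is also dense. Indeed, apply Lemma 1 to a smooth $V\in X_1$, with $\Omega=R^2$ and $F=I\times[-R,R]$, and take $\delta=2e^{-c/\tau}$ with $\tau$ small.

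Let $V$ belong to all the sets $G(I,R,m)$. For fixed $I$ and $R$, consider the points $(t,x(t),\dot x(t))$, where $x$ is as in condition 2 and $t$ lies in the middle half of $I$. They can be covered by $C_RP/\delta$ balls of radius $C_R\delta$. Those with a given $t$ can be covered by $P$ discs of radius $\delta$. For each $s>0$, condition 1 gives $P\delta^s\to0$ as $m\to\infty$. So the first set has Hausdorff dimension at most one, and each of its sections has dimension zero.

Weak minimizers are $V$-minimizers on short intervals. Hence countably many of these sets cover $\{(t,\xi,v):(\xi,v)\in M_t(V)\}$. This set contains a curve, so its dimension is exactly one.

For uniqueness we use the argument of Orlicz [**12**]. Let $H(R,m)$ consist of those $V\in X_1$ with the following property: any two extremals on $[0,1]$ which have the same position and velocity at some time, both bounded by $R$ in modulus, differ everywhere by less than $1/m$. This set is open by compactness, and it contains all smooth elements of $X_1$. Every extremal extends to $[0,1]$. Therefore the Cauchy problem is uniquely solvable for every $V$ belonging to all $H(R,m)$.

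Baire's theorem now gives the following result.

**Theorem 2.** *Let $0<\alpha<1/2$. For every $V$ in a dense $G_\delta$ subset of $X_1$, the equations (1) have exactly one solution on $[0,1]$ with any prescribed position and velocity at any given time. Nevertheless, $M_t(V)$ has Hausdorff dimension zero for every $t\in(0,1)$, and the set*

$$\{(t,\xi,v):0<t<1,\ (\xi,v)\in M_t(V)\}$$

*has Hausdorff dimension one.*
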